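\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Continuous bargaining is Nash-solvable for five or more players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n\ge 2$ players makes an offer $a_i\in[0,1]$. A strategy of player $i$ is a continuous function that prescribes $a_i$ in terms of the other offers, and a \emph{deal} is a vector of offers that agrees with all $n$ strategies. Deals exist by Brouwer's theorem. Selecting one for every strategy profile gives a \emph{game form}. We prove that all these game forms have $\eps$-Nash equilibria in pure strategies, for all continuous utilities and all $\eps>0$, if and only if $n\ge5$. For $n\ge 5$ we also get exact equilibria for arbitrary utilities when the outcomes are the cells of a finite partition of $[0,1]^n$ into convex polytopes in general position; for $n\le4$ this fails for some partitions. Our equilibria do not depend on the selection of deals, consist of polynomials, and have a unique deal. In the finite case we describe all outcomes of such equilibria. The counterexamples for $n=3$ and $n=4$ come from the trefoil knot. This gives a many-player counterpart of the theorem of Gurvich and Koshevoy on two-person monotone bargaining. With monotone strategies, we show that for $n\ge3$ no selection of deals is Nash-solvable.
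\end{abstract}

\section{Introduction}
\subsection{Main results}

In the bargaining scheme of Gurvich and Koshevoy \cite{GK}, two players simultaneously announce monotone rules, each of which determines one side of an exchange from the other side. They proved that the resulting game has a Nash equilibrium (NE) in pure strategies for all utilities, however a deal is selected when there are several. Their proof uses the equivalence of tightness and Nash-solvability \cite{Gur75,Gur89}, which holds only for two players. They showed that a three-person version of the scheme fails, and asked for other classes of games that are solvable in pure strategies without perfect information. We give such a class with many players, by replacing monotonicity with continuity.

Let $n\ge2$ and $Q=[0,1]^n$. For $a\in Q$ we write $a_{-i}=\pi_i(a)\in Q_{-i}=[0,1]^{n-1}$ for $a$ with the $i$th coordinate deleted. The facets $a_i=0$ and $a_i=1$ of $Q$ are the \emph{$i$-facets}. A strategy of player $i$ is a continuous function $x_i:Q_{-i}\to[0,1]$. A \emph{deal} of a profile $x=(x_1,\dots,x_n)$ is a point $a\in Q$ such that
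\[
a_i=x_i(a_{-i})\qquad(i=1,\dots,n).
\]
The set $G(x)$ of deals is nonempty by Brouwer's theorem. We write $g\in G$ if $g$ is a \emph{game form} that selects a deal $g(x)\in G(x)$ for every $x$. Utilities $u_i:Q\to\R$ turn $g$ into a game $(g,u)$. A profile is an \emph{$\eps$-NE} if no player can gain more than $\eps$ by a unilateral change of strategy. All strategies in this paper are pure.

To have finitely many outcomes, we divide $Q$ into areas, as in the planar Jordan game of \cite[Section 4.4]{GK}. A \emph{map} is a finite family $O$ of $n$-dimensional convex polytopes, called \emph{areas}, with disjoint interiors and union $Q$, that is in general position in the following sense: if an area meets another area or a facet of $Q$, then the intersection has dimension $n-1$. Let $G_O(x)$ be the set of areas that contain a deal of $x$. As in \cite{GK}, the correspondence $G_O$ is \emph{Nash-solvable} (NS) if $(g,u)$ has a NE for every selection $g\in G_O$ and all utilities $u_i:O\to\R$.

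\begin{theorem}\label{t:main}
For $n\ge2$ the following statements are equivalent.
\begin{itemize}
\item[(a)] $n\ge5$.
\item[(b)] $G_O$ is NS for every map $O$.
\item[(c)] $(g,u)$ has an $\eps$-NE for all $g\in G$, all continuous $u_1,\dots,u_n:Q\to\R$, and all $\eps>0$.
\end{itemize}
If $n\ge5$, the equilibria in (b) and (c) can be chosen independent of $g$, consisting of polynomials, and with a unique deal.
\end{theorem}

No concavity or monotonicity of the utilities is assumed. We can also say which outcomes occur. An \emph{$i$-bridge} is a set of areas whose union is connected and meets both $i$-facets. An area is \emph{$i$-defensible} if it maximizes $u_i$ on some $i$-bridge that contains it. It is \emph{defensible} if it is $i$-defensible for every $i$.

\begin{theorem}\label{t:char}
Let $n\ge5$, and fix a map $O$ and utilities on it. An area $o$ is defensible if and only if there is a profile $x$ with $G_O(x)=\{o\}$ that is a NE of $(g,u)$ for every $g\in G_O$. In this case $x$ can be chosen polynomial, with a unique deal.
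\end{theorem}

Thus these outcomes can be listed by $n|O|$ connectivity tests in the adjacency graph of the map. We give no bound on the degrees of the polynomials.

The closest earlier work, besides \cite{GK}, is that of Gudmundsson and Hougaard \cite{GH}. They allow all reaction functions on finite action sets, so that deals need not exist, and obtain an equilibrium by backward induction. That method is not available here, since best replies are in general discontinuous. The idea of finding an equilibrium outcome in the intersection of $n$ sets, one for each player, is due to Peleg, Peters, and Storcken \cite{PPS}. They use it to decide when an effectivity function is represented by \emph{some} NS game form, which they build for the purpose. In our setting the intersection property is a form of the $n$-dimensional Hex theorem \cite{Gale}. Our main task is to produce the required threats inside a game form that is given in advance, and this is where the number of players matters.

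Section \ref{s:prop} reduces the positive results to a geometric statement, Theorem \ref{t:menus}, which is proved in Section \ref{s:menus}. Section \ref{s:neg} contains the counterexamples for $n\le4$. Section \ref{s:more} treats two neighbouring schemes. If a strategy may also depend on the player's own offer, then Nash-solvability holds for all maps exactly when $n\neq3$. If strategies are monotone, it fails for every $n\ge3$.

\subsection{Examples}\label{ss:ex}

\emph{Fine maps.} Cut $Q$ into slabs by hyperplanes $a_1=\mathrm{const}$, cut each slab by hyperplanes $a_2=\mathrm{const}$, and so on, never using the same constant twice. The resulting boxes form a map. Hence there are maps with arbitrarily small areas.

\medskip
\noindent\emph{A zigzag.} Let $n=2$ and let $J$ be the polygonal line through
\[
(0,0),\quad(\tfrac34,0),\quad(\tfrac34,\tfrac12),\quad(\tfrac14,\tfrac12),\quad(\tfrac14,1),\quad(1,1).
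\]
Put $u_1=-u_2=\dist(\cdot,J)$; all distances are in the sup-norm. Whatever $x_1$ is, some point of $J$ satisfies $a_1=x_1(a_2)$, by the intermediate value theorem. On the other hand, the graph of every $x_2$ contains a point with $u_1\ge\frac14$. Otherwise $x_2(0)<\frac14$ and $x_2(1)>\frac34$, so $x_2$ takes the value $\frac14$ and later the value $\frac34$. But the former is possible only for $a_1>\frac12$, and the latter only for $a_1<\frac12$.

So player 2 cannot keep the deal near $J$, because $J$ is far from every graph. A third player who simply repeats the offer $a_2$ removes this difficulty, since player 2 can then react to both $a_1$ and $a_2$. This is the simplest way in which additional players help.

\subsection{Interpretation}

A strategy is a conditional pledge: a party states how much it will contribute, produce, or concede, depending on what the others do. Continuity guarantees that all pledges can be honoured at once. A map is a fixed rule that converts the offers into one of finitely many decisions. By Theorem \ref{t:main}, five or more parties can always choose deterministic pledges that remain stable after they are published, whoever resolves multiple deals. Some of the five may be indifferent to the outcome. As in \cite{GK}, pledges are binding, so the threats in them need not be credible. Each offer is a single number; vector offers are not considered.

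\section{Main properties of continuous bargaining}\label{s:prop}

The \emph{menu} of player $i$ is the compact set
\[
Z_i=Z_i(x)=\{a\in Q\mid a_k=x_k(a_{-k})\text{ for all }k\neq i\}.
\]
It does not depend on $x_i$. After any deviation of player $i$, all deals lie in $Z_i$. Conversely, each $b\in Z_i$ becomes a deal if $i$ switches to the constant strategy $b_i$.

We will also need \emph{self-referential} strategies, that is, continuous functions $x_i:Q\to[0,1]$. For them, deals and menus are defined by the equations $a_k=x_k(a)$, and the remarks just made remain true.

\begin{proposition}\label{p:browder}
For every profile, self-referential or not, $Z_i$ contains a compact connected set $Z_i^*$ that meets both $i$-facets and contains a deal.
\end{proposition}

\begin{proof}
Browder's theorem \cite{Bro} says that if $B$ is a cube and $\phi:[0,1]\times B\to B$ is continuous, then some component of $\{(s,b)\mid\phi(s,b)=b\}$ meets both $s=0$ and $s=1$. Apply it with $s=a_i$ to get $Z_i^*$. The function $a_i-x_i$ is nonpositive on one $i$-facet and nonnegative on the other, so it vanishes somewhere on $Z_i^*$.
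\end{proof}

\begin{proposition}\label{p:hex}
For every $n$, every map, and all utilities, there is a defensible area.
\end{proposition}

\begin{proof}
Let $K_i$ be the union of the areas that are not $i$-defensible. No component of $K_i$ meets both $i$-facets, since its areas would form an $i$-bridge, and the best of them for $i$ would be $i$-defensible. Hence $K_i$ is a union of two disjoint closed sets $K_i^0$ and $K_i^1$, where $K_i^e$ misses the facet $a_i=e$. Take a continuous $\phi_i:Q\to[0,1]$ equal to $e$ on $K_i^e$ for $e=0,1$. A fixed point of $(\phi_1,\dots,\phi_n)$ lies in no $K_i$, so any area containing it is defensible.
\end{proof}

The central result says that the players can confine all menus to prescribed corridors at the same time.

\begin{theorem}\label{t:menus}
Let $n\ge5$. Let $R_0,R_1,\dots,R_n$ be nonempty relatively open subsets of $Q$. Suppose that for $i=1,\dots,n$ the set $R_i$ is connected, contains $R_0$, and meets both $i$-facets. Then there is a profile of polynomials with a unique deal, lying in $R_0$, such that $Z_i\subset R_i$ for all $i$.
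\end{theorem}

We prove it in Section \ref{s:menus}, and first derive its consequences.

\begin{proof}[Proof of Theorem \ref{t:char}]
Let $x$ be a profile as in the theorem. The areas that meet $Z_i^*$ form an $i$-bridge, which contains $o$ because $Z_i^*$ contains a deal. Each of them is selected by some $g$ after a constant deviation of $i$. So none is better for $i$ than $o$.

Conversely, let $o$ be defensible, and fix $i$-bridges that show this. Put $R_0=\inter o$. Delete from $Q$ all areas outside the $i$th bridge, and let $R_i$ be the component of the remaining relatively open set that contains $R_0$. A relative interior point of the intersection of two areas lies in no third area. Likewise, a relative interior point of the intersection of an area with a facet of $Q$ lies in no other area. Therefore $R_i$ contains the interiors of all areas of the bridge and meets both $i$-facets. Take $x$ from Theorem \ref{t:menus}. Then $G_O(x)=\{o\}$, and a deviation of $i$ can lead only to areas of the $i$th bridge.
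\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b)$\Rightarrow$(c) and of the last claim of Theorem \ref{t:main}]
The first implication follows from Proposition \ref{p:hex} and Theorem \ref{t:char}. For the second, take a map $O$ such that each $u_i$ varies by at most $\eps$ on each area. Put $\bar u_i(o)=\min_o u_i$, and let $\bar g(x)$ be an area containing $g(x)$. A NE of $(\bar g,\bar u)$ is an $\eps$-NE of $(g,u)$. Since $O$ and $\bar u$ do not depend on $g$, Theorem \ref{t:char} also gives the last claim.
\end{proof}

\section{Strategies with prescribed menus}\label{s:menus}

Fix $R_0,\dots,R_n$ as in Theorem \ref{t:menus}. We first obtain the menus from equations $F_k(a)=0$ of arbitrary form. Then we bring these equations, one at a time, to the form $a_k=x_k(a_{-k})$.

\subsection{Admissible systems}

A \emph{system} is a smooth map $F=(F_1,\dots,F_n):Q\to\R^n$. Put
\[
Z_i=\{a\mid F_k(a)=0\text{ for }k\ne i\},\qquad
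\Sigma_{ij}=\{a\mid F_k(a)=0\text{ for }k\ne i,j\}\quad(i\neq j).
\]
We call $F_k$ \emph{explicit} on a set if $\partial F_k/\partial a_k=1$ there. If this holds on all of $Q$, we simply call $F_k$ explicit; then $F_k=a_k-x_k(a_{-k})$.

A common zero set is \emph{regular} at a point if the differentials of its defining functions are independent there. A zero set in a cube is a \emph{regular arc} if it is a single arc, is regular everywhere, and is transversal to the boundary of the cube. A system is \emph{admissible} if:
\begin{itemize}
\item[(A1)] $F_k<0$ on the facet $a_k=0$, and $F_k>0$ on the facet $a_k=1$;
\item[(A2)] $F$ has a unique zero $z$, it lies in $R_0$, and $DF(z)$ is invertible;
\item[(A3)] each $Z_i$ is a regular arc that joins the two $i$-facets and lies in $R_i$;
\item[(A4)] for $i\neq j$, the functions defining $\Sigma_{ij}$ cut out a regular arc in each $i$-facet;
\item[(A5)] each $F_k$ is explicit near $z$ and near all $i$-facets with $i\neq k$.
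\end{itemize}
By (A1), the arcs in (A3) and (A4) meet the boundaries of their cubes only in the relative interiors of facets. A \emph{perturbation} adds to each $F_k$ a smooth function of $a_{-k}$ with small $C^1$-norm. Perturbations preserve explicitness. By compactness and the implicit function theorem, sufficiently small ones preserve admissibility.

\begin{lemma}\label{l:start}
An admissible system exists. This holds for every $n\ge4$.
\end{lemma}

\begin{proof}
Choose $z\in R_0\cap\inter Q$. For $e=0,1$ choose $p^{ie}\in R_i$ in the relative interior of the facet $a_i=e$. Let $\delta>0$ be so small that all $z_k$, and all $p^{ie}_k$ with $k\ne i$, lie in $(\delta,1-\delta)$. Let $\sigma:\R\to(\delta,1-\delta)$ be a diffeomorphism. Take smooth functions $\beta_{ik}$ on $[0,1]$ that vanish on $[\delta,1-\delta]$ and satisfy $\beta_{ik}(e)=\sigma^{-1}(p^{ie}_k)-\sigma^{-1}(z_k)$. Put
\[
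F^0_k(a)=a_k-\sigma\Big(\sigma^{-1}(z_k)+\sum_{i\neq k}\beta_{ik}(a_i)\Big).
\]
If $F^0_k(a)=0$ for all $k$ in a set $I$, then $a_k\in(\delta,1-\delta)$ for $k\in I$, so the terms $\beta_{ik}$ with $i\in I$ vanish near $a$. Thus the Jacobian of these equations in the variables $a_k$, $k\in I$, is the identity, and their solution set is a graph over the cube of the other variables. Hence $F^0$ satisfies (A1)--(A5), except possibly for the inclusions $Z_i\subset R_i$. Its arc $Z_i$ runs from $p^{i0}$ through $z$ to $p^{i1}$, and different arcs meet only at $z$.

The point $z$ divides each $Z_i$ into two halves, and each half lies in $R_i$ near its ends. The set $R_i\cap\inter Q$ is connected and $\inter Q$ is convex. So each half can be moved into $R_i$ by a smooth homotopy that is stationary near the ends and otherwise stays in $\inter Q$. In dimension $n\ge4$, a generic one-parameter family of curves has no crossings and no singular points. Hence these homotopies can be adjusted to an isotopy of the union of the arcs. By the isotopy extension theorem \cite[Chapter 8]{Hir}, there is a diffeomorphism $h$ of $Q$, equal to the identity near $\partial Q\cup\{z\}$, with $h(Z_i)\subset R_i$ for all $i$. Take $F=F^0\circ h^{-1}$.
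\end{proof}

\subsection{Making one equation explicit}

All conditions are symmetric in the players, so we describe the treatment of $F_n$. Call $a_n$ the \emph{height}, and call lines parallel to the $n$th axis \emph{vertical}. Put
\[
\Sigma=\bigcup_{l<n}\Sigma_{nl}.
\]
This is the set where at most one of $F_1,\dots,F_{n-1}$ is nonzero. Two different sets $\Sigma_{nl}$ meet exactly in $Z_n$. The arcs $Z_i$ depend on $F_n$ only through its restriction to $\Sigma$, so we are free to change $F_n$ elsewhere.

A \emph{double pair} consists of two distinct points of $\Sigma$ on one vertical line. An \emph{inversion} is a double pair $(a,a')$ with
\[
a_n<a'_n,\qquad F_n(a)\ge0\ge F_n(a').
\]
We will use the condition
\begin{itemize}
\item[(v)] at each zero of $F_n$ on $\Sigma$, at most one of the derivatives $\partial F_k/\partial a_n$, $k<n$, vanishes.
\end{itemize}

\begin{lemma}\label{l:convert}
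Let $n\ge 5$. If an admissible system satisfies (v) and has no inversions, then $F_n$ can be replaced by an explicit function so that the system remains admissible.
\end{lemma}

\begin{proof}
We look for a smooth $f:Q_{-n}\to(0,1)$ such that $\tilde F_n=a_n-f(a_{-n})$
\begin{itemize}
\item[(i)] has the same sign as $F_n$ at each point of $\Sigma$;
\item[(ii)] equals $F_n$ on a neighbourhood in $\Sigma$ of each zero of $F_n|_\Sigma$;
\item[(iii)] equals $F_n$ near the $i$-facets with $i<n$.
\end{itemize}
This suffices. The range of $f$ gives (A1). By (i), the zero $z$ and the sets $Z_i$ do not change. By (ii), they remain regular, since $F_n$ enters only through its restriction to the regular zero set of the other defining functions. Condition (iii) gives (A4), and (A5) is clear.

Conditions (i) and (ii) are local in $a_{-n}$ and convex in $f$. Near $\partial Q_{-n}$ we take $f=a_n-F_n$, which is allowed by (A1) and (A5). By a partition of unity, it remains to find $f$ near each interior point $y$ of $Q_{-n}$. Consider the compact fibre $\Sigma\cap\pi_n^{-1}(y)$.

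Suppose that $F_n$ has no zero on it. As there are no inversions, the points where $F_n<0$ lie below those where $F_n>0$. By (A1), a constant in $(0,1)$ strictly separates their heights. By compactness, this constant works near $y$.

Suppose that $F_n$ has a zero $a$ on the fibre. Then $F_n$ is negative on the part of the fibre below $a$ and positive on the part above $a$. So it is enough to find $f$ with $\tilde F_n=F_n$ on $\Sigma$ near $a$: this gives $f(y)=a_n\in(0,1)$, and (i) follows near $y$ by compactness. If $a=z$, use (A5). Otherwise $F_l(a)\neq0$ for exactly one $l<n$, and $\Sigma=\Sigma_{nl}$ near $a$. By (v), some $k\neq l,n$ has $\partial F_k/\partial a_n\neq0$ at $a$. Hence near $a$ the set $\Sigma$ lies in a smooth graph $a_n=\phi(a_{-n})$. Take $f(y')=\phi(y')-F_n(y',\phi(y'))$.
\end{proof}

\subsection{General position}

Let $e_1,\dots,e_n$ be the coordinate vectors. For $n=5$ we consider pairs $(p,p')$ of distinct points on a vertical line with $p'\in\Sigma$, and the following exceptional events, in which $k,l\le4$:
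\begin{itemize}
\item[(e0)] two of $F_1,\dots,F_4$ vanish at $p$;
\item[(e1)] some $\Sigma_{5l}$ has at $p'$ a nonzero tangent vector in the span of $e_5$ and some $e_k$;
\item[(e2)] some line $p+\R e_k$ contains a point $c\neq p$ of $\Sigma$;
\item[(e3)] some line $p+\R e_k$ contains a point $c\ne p$ at which two of the $F_m$ with $m\neq k,5$ vanish, and the vertical line through $c$ contains a point $c'\neq c$ of $\Sigma$.
\end{itemize}

\begin{lemma}\label{l:generic}
Let $n\ge5$. Every system has arbitrarily small perturbations that are \emph{generic}, by which we mean that they have the following properties.
\begin{itemize}
\item[(g1)] All $\Sigma_{nl}$ are regular, and (v) holds.
\item[(g2)] If $n\ge6$, there are no double pairs. If $n=5$, no vertical line meets $\Sigma$ three times, and every double pair is \emph{nondegenerate}: exactly three of the five functions vanish at each of its points, and these six equations have an invertible Jacobian in the six coordinates of the pair.
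\item[(g3)] If $n=5$, the pairs satisfying one of (e0)--(e3) lie on countably many smooth curves, only countably many $p'$ satisfy (e1), and no double pair satisfies any of (e1)--(e3).
\end{itemize}
\end{lemma}

\begin{proof}
Extend $F$ smoothly to $\R^n$ and add to each $F_k$ a polynomial $q_k(a_{-k})$ of degree at most $3$. Such a polynomial can take arbitrary values at four distinct points, or arbitrary values and gradients at two. We use the parametric transversality theorem \cite[Chapter 3]{Hir} in this form: if the left sides of $r$ equations on an $s$-dimensional manifold can be varied independently by varying $q$, then for almost all $q$ their solution set is regular, and so is a manifold of dimension $s-r$, empty if $r>s$.

This gives the regularity of $\Sigma_{nl}$. A violation of (v) imposes $(n-2)+1+2$ equations on $n$ variables. A double pair has $n+1$ coordinates and satisfies $2n-4$ equations. They are independent, since its two points have different images under each $\pi_k$, $k<n$. We have $2n-4>n+1$ for $n\ge6$, and equality for $n=5$. For $n=5$, one more vanishing function gives $7$ equations in $6$ variables, and three points of $\Sigma$ on a vertical line give $9$ equations in $7$ variables. This proves (g1) and (g2).

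A pair $(p,p')$ has $6$ coordinates and satisfies $3$ equations. Each event adds two more equations than variables:
\begin{center}
\begin{tabular}{l|l|l}
event & new variables & new equations\\ \hline
(e0) & none & two values at $p$\\
(e1), vector $e_k$ & none & two derivatives at $p'$, of functions other than $F_k$\\
(e1), vector $e_5+\alpha e_k$ & $\alpha$ & three derivatives at $p'$\\
(e2) & $c_k$ & three values at $c$\\
(e3) & $c_k,\ c'_5$ & two values at each of $c,c'$, of functions other than $F_k$
\end{tabular}
\end{center}
The equations are independent. Indeed, $p,p',c,c'$ are distinct points of a plane parallel to $e_k$ and $e_5$, on which $\pi_m$ is injective for $m\neq k,5$. The function $F_k$ is evaluated only at $p'$ and $c$, which have different heights, and is differentiated only along $e_5+\alpha e_k$. So the solution sets are curves. Omitting $p$ in (e1) leaves a discrete set. Finally, if $p\in\Sigma$, then two functions $F_m$ with $m\ne k,5$ vanish at $p$. Adding these equations to (e1), (e2), or (e3) leaves no solution.
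\end{proof}

For $n\ge6$, Lemma \ref{l:convert} therefore applies to every generic admissible system. For $n=5$, isolated inversions may survive all small perturbations.

\subsection{Five players}

We remove an inversion by sliding its lower point along an arc, until it is no longer below a point of $\Sigma$ with $F_5\le 0$. This is the finger move of geometric topology. Here it must be carried out so that explicit functions stay explicit.

\begin{lemma}\label{l:five}
Let $n=5$. Every admissible system can be replaced by an admissible system that satisfies (v) and has no inversions, in such a way that those of $F_1,\dots,F_4$ that were explicit remain explicit.
\end{lemma}

\begin{proof}
Put $\Sigma^-=\Sigma\cap\{F_5\le0\}$. By (A1) and (A5), both points of an inversion lie in $\inter Q$. Call an inversion $(a,a')$ \emph{tame} if it is nondegenerate and $a'$ is joined to a zero of $F_5$ by a path in $(\Sigma^-\setminus Z_5)\cap\inter Q$ along which the set $\Sigma_{5l}$ containing the path is regular. Since $Z_l$ is regular, such a path can be prolonged in $\Sigma_{5l}\setminus Z_5$ to a point where $F_5>0$.

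\medskip
\noindent\emph{Step 1. Finiteness and stability.}
Let $F$ satisfy (v). Consider a convergent sequence of inversions of $F$, or of systems tending to $F$ in $C^1$. Its two points cannot have the same limit $c$. Otherwise $c\in\Sigma$ and $F_5(c)=0$, and, since two of $F_1,\dots,F_4$ vanish at both points of each pair, Rolle's theorem would contradict (v). So the limit is an inversion of $F$.

Consequently, a generic system has finitely many inversions. Moreover, suppose that an admissible system satisfies (v) and has $r$ inversions, all tame. Then every sufficiently small perturbation has at most $r$ inversions, all tame. Indeed, its inversions are close to the old ones, there is at most one near each by nondegeneracy, and the prolonged paths persist by the implicit function theorem; we stop them at the first zero of $F_5$.

\medskip
\noindent\emph{Step 2. Making all inversions tame.}
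Perturb $F$ to be generic. Each $\Sigma_{5l}$ is a compact surface. By (A1) and (A4), it meets $\partial Q$ in four arcs, each containing an end of $Z_5$ or $Z_l$. So a component of $\Sigma_{5l}$ that misses $Z_5\cup Z_l$ lies in $\inter Q$, is at positive distance from the rest of $\Sigma$, and contains no zero of $F_5$. Add a bump function to $F_5$ near each such component, to make $F_5$ positive on it. The system remains admissible and generic.

Let $(a,a')$ be an inversion of the new system, with $a'\in\Sigma_{5l}$. Since $F_5(a')<0$, its component meets $Z_5\cup Z_l$. These two arcs cross transversally at $z$ in the surface $\Sigma_{5l}$. Follow a path in the interior of the surface from $a'$ to its first point on $Z_5\cup Z_l$. Before that point, $F_5<0$. If that point is on $Z_5$, stop just short of it, run alongside $Z_5$ towards $z$, and end on $Z_l\setminus\{z\}$. Thus the inversion is tame.

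By Step 1 and induction, it now suffices to do the following. Given a generic admissible system with $r\ge1$ inversions, all tame, we construct an admissible system that satisfies (v) and has at most $r-1$ inversions, all tame.

\medskip
\noindent\emph{Step 3. Choice of an arc.}
Fix an inversion $(a,a')$; note that $F_5(a)>0$. Let $V$ be the compact set of points of $Q$ that belong to $\Sigma^-$ or lie vertically below a point of $\Sigma^-$. The symbols $V$ and $\Sigma^-$ will keep their meaning while $F$ changes.

By tameness, there is a simple smooth arc $\gamma'$ in $(\Sigma\setminus Z_5)\cap\inter Q$ from $a'$ to a point where $F_5>0$. Only countably many points satisfy (e1) or belong to double pairs, so we may assume that $\gamma'\setminus\{a'\}$ avoids them. The point $a'$ does not satisfy (e1) either. Hence $\pi_5$ embeds some open neighbourhood $S$ of $\gamma'$ in the surface $(\Sigma\setminus Z_5)\cap\inter Q$.

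The vertical lines through $\gamma'$ meet $\Sigma^-$ only in $\gamma'$. So the complement $\Omega$ of $\pi_5(\Sigma^-\setminus S)$ is an open neighbourhood of $\pi_5(\gamma')$. Replacing $S$ by $S\cap\pi_5^{-1}(\Omega)$, we get
\[
\pi_5(S)\subset\Omega,\qquad \Sigma^-\cap\pi_5^{-1}(\Omega)\subset S.
\]
Let $M$ be the set of points of $\inter Q$ strictly below $S$. It is a $3$-dimensional submanifold. The inclusions show that every point of $M$ has a neighbourhood in $Q$ within which $V\subset M$. They also show that points below the end of $\gamma'$ are not in $V$.

Running below $\gamma'$, we obtain a smooth arc $\gamma\subset M$ from $a$ to a point $b\notin V$, along which the height has negative derivative. For $p\in M$, let $p'$ be the point of $S$ above it. By (g3), and since $\dim M=3$, we can move $\gamma$ slightly, keeping $a$ fixed, so that no $p\in\gamma\setminus\{a\}$ satisfies any of (e0)--(e3). The point $a$ satisfies none of (e1)--(e3).

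For $k\le4$, the projection $\pi_k$ is injective on $\gamma$, because the heights differ. It is an immersion of $M$ along $\gamma$, because (e1) fails. Also $\gamma\cap\Sigma=\{a\}$, and $a$ is isolated in $M\cap\Sigma$ by nondegeneracy. So there is a compact neighbourhood $E$ of $\gamma$ in $M$ such that $E\cap\Sigma=\{a\}$ and each $\pi_k$, $k\le4$, embeds a neighbourhood of $E$ in $M$. Choose an open set $U$ with
\[
\gamma\subset U\subset\inter Q,\qquad U\cap V\subset E,\qquad U\cap Z_5=\emptyset.
\]

\noindent\emph{Step 4. Safe points.}
For $k\le4$ we will make changes of the form
\begin{equation}\label{e:change}
F_k\ \longmapsto\ (1-\chi)F_k+\chi\,(a_k-\xi),
\end{equation}
where $\chi:Q_{-k}\to[0,1]$ and $\xi:Q_{-k}\to(0,1)$ are smooth and $\chi$ vanishes near $\partial Q_{-k}$. Such a change preserves (A1) and explicitness, and it leaves $F_k$ unchanged near the $i$-facets with $i\neq k$. However, it acts along entire lines parallel to $e_k$.

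Call a point $c$ \emph{$k$-safe} if at most two of the three functions $F_m$, $m\neq k,5$, vanish at $c$, and at most one of them vanishes in case $c\in V$. This is an open condition. Whatever value $F_k$ takes at a $k$-safe point, that point is not in $Z_5\cup(\Sigma\cap V)$.

Put $C_k=\pi_k^{-1}(\pi_k(\gamma))\subset Q$. Since the height is injective on $\gamma$, any two of $C_1,\dots,C_4$ meet exactly in $\gamma$. All points of $C_k\setminus\{a\}$ are $k$-safe. On $\gamma$ this holds because (e0) fails, and off $\gamma$ because (e2) and (e3) fail.

\medskip
\noindent\emph{Step 5. First change.}
Let $l\le4$ be the index with $F_l(a)\neq0$. Assume $F_l(a)>0$; the other case is symmetric. The compact set $\gamma_1=\gamma\cap\{F_l\le0\}$ does not contain $a$. It has an open neighbourhood $U_1\subset U$ at each point of which at most one of $F_1,\dots,F_4$ vanishes. Apply \eqref{e:change} to $F_l$, with a constant $\xi$ smaller than all $l$th coordinates on $\gamma$, and with $\chi=1$ on $\pi_l(\gamma_1)$. Take $\supp\chi$ so small that $\pi_l^{-1}(\supp\chi)$ consists of $l$-safe points and meets each $C_k$, $k\neq l$, only inside $U_1$.

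Now $F_l>0$ on $\gamma$. The sets $Z_5$ and $\Sigma\cap V$ are the same as before, and nothing has changed near them. For $k\ne l$, the points of $C_k\setminus\gamma$ are still $k$-safe. Indeed, an affected point lies in $U_1$, so at most two of $F_1,\dots,F_4$ now vanish there. It is not in $V$, because $U\cap V\subset E$ and $E\cap C_k=\gamma$.

\medskip
\noindent\emph{Step 6. Second change.}
Let $I=\{1,2,3,4\}\setminus\{l\}$ and $U_2=U\cap\{F_l>0\}\supset\gamma$. The compact sets $C_k\setminus U_2$, $k\in I$, have pairwise disjoint open neighbourhoods $W_k$ consisting of $k$-safe points. Choose cutoff functions $\chi_k$ on $Q_{-k}$, equal to $1$ near $\pi_k(\gamma)$ and to $0$ near $\partial Q_{-k}$, with
\[
\pi_k^{-1}(\supp\chi_k)\subset U_2\cup W_k .
\]
Let $\psi$ be a diffeomorphism of $M$ with $\psi(b)=a$. Take its support inside $E$, and so close to $\gamma$ that all three functions $\chi_k\circ\pi_k$ equal $1$ on it.

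Since $\pi_k$ embeds a neighbourhood of $E$, for a small constant $\lambda>0$ there are smooth $\xi_k:Q_{-k}\to(0,1)$ with
\[
c_k-\xi_k(c_{-k})=\lambda F_k(\psi(c))\qquad(c\in E).
\]
Apply \eqref{e:change} with $\chi_k$ and $\xi_k$ for all $k\in I$. On $E$, the new $F_k$ is a positive function times the old $F_k\circ\psi$. This holds on $\supp\psi$ because $\chi_k=1$ there, and elsewhere because $\psi$ is the identity. So the only common zero in $E$ of the new $F_k$, $k\in I$, is $b$.

Inside $U_2$ we have $F_l\neq0$. Hence $U_2$ contains no point of $Z_5$, and a point of the new $\Sigma\cap V$ in $U_2$ would have to be $b$, which is not in $V$. At a point outside $U_2$, at most one function has changed, and the point was safe for it. We conclude that $Z_5$ is the same as before, and that $\Sigma\cap V$ has lost the point $a$ and gained nothing. Furthermore, $F_1,\dots,F_4$ are unchanged near $Z_5$ and near the remaining part of $\Sigma\cap V$, which includes $\Sigma^-$. The set $\Sigma\cap\partial Q$ is also unchanged.

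\medskip
\noindent\emph{Step 7. Third change.}
The points of the new $\Sigma$ outside $\Sigma^-$ at which $F_5\le0$ therefore form a compact subset of $\inter Q\setminus\Sigma^-$. Add to $F_5$ a nonnegative bump function, compactly supported in $\inter Q\setminus\Sigma^-$, to make $F_5$ positive at these points. Then $\Sigma\cap\{F_5\le0\}$ is again $\Sigma^-$, and no function has changed near it.

It follows that $z$, all arcs $Z_i$, and their defining functions near them are unchanged. So the system is admissible and satisfies (v). Its inversions have their upper point in $\Sigma^-$ and their lower point in $\Sigma\cap V$. Hence they are among the $r-1$ other old inversions, and they are still tame.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:menus}]
Start with the system of Lemma \ref{l:start}. Let each index in turn play the role of $n$. Apply Lemma \ref{l:generic} if $n\ge6$, or Lemma \ref{l:five} if $n=5$, and then Lemma \ref{l:convert}. Functions that are already explicit remain so. We end with an admissible system $F_k=a_k-x_k(a_{-k})$. Approximating the $x_k$ by polynomials in $C^1$ is a perturbation, so we may take them to be polynomials. By (A1) their values lie in $(0,1)$. Conditions (A2) and (A3) give the theorem.
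\end{proof}

\section{Bargaining with two, three, or four players may be not NS}\label{s:neg}

Here we prove (c)$\Rightarrow$(a) of Theorem \ref{t:main}.

\subsection{Unstable deals}

For continuous utilities, put $m_i=\max_{Z_i(x)}u_i$. Call a deal $a$ of $x$ \emph{$\eps$-stable} if $u_i(a)\ge m_i-\eps$ for all $i$, and \emph{$\eps$-unstable} otherwise.

\begin{lemma}\label{l:select}
Suppose that
\begin{itemize}
\item[(s1)] every profile has an $\eps$-unstable deal;
\item[(s2)] for every $i$ with $u_i$ nonconstant, every $x_{-i}$, and every $b\in Z_i$, there are continuum many $x_i$ for which $b$ is an $\eps$-unstable deal of $(x_i,x_{-i})$.
\end{itemize}
Then $(g,u)$ has no $\eps$-NE for some $g\in G$. The same holds for self-referential strategies.
\end{lemma}

\begin{proof}
Well-order the pairs $(i,x_{-i})$ from (s2) so that each has fewer than continuum many predecessors. For each pair in turn, take $b\in Z_i$ with $u_i(b)=m_i$, take a profile given by (s2) that has not yet been used, and let $g$ select $b$ there. At all other profiles let $g$ select any $\eps$-unstable deal. Then at every profile some player $i$ gets less than $m_i-\eps$, and can get $m_i$ by deviating.
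\end{proof}

In the zigzag game of Section \ref{ss:ex} we have $m_1\ge\frac14$, $m_2=0$, and $u_1+u_2=0$. For $\eps<\frac18$ every deal is $\eps$-unstable, so the lemma settles $n=2$.

For $n=3$ and $n=4$ we study three players with self-referential strategies. Until the last paragraph of this section, $Q=[0,1]^3$.

\subsection{Knotted corridors}

The trefoil knot is fibred, and its fibre is a torus with one hole \cite[Chapter 10]{Rol}. Removing from $S^3$ a small ball centred on the knot, we get a ball $Y$ with the following description.

Let $P$ be the unit square, with coordinates $(r,t)$, with a handle attached in the region $\frac12<r<1$, symmetrically about the line $t=\frac12$. The level set $t=\frac12$ in $P$ consists of an arc $\alpha$, which runs from $r=0$ over the handle to $r=1$, and a disjoint circle $\beta$, which runs along the underside of the handle and back between its feet. There is a diffeomorphism $\mu$ of $P$, supported in a compact part $P'$ of the region $\frac12<r<1$, $0<t<1$ that includes the handle, such that $Y$ is obtained from
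\[
P\times\R\,/\,(s,\theta+2\pi)\sim(\mu(s),\theta)
\]
by collapsing each circle $\{r=0,\ t=\mathrm{const}\}$ to a point. Outside the image of $P'\times\R$, we have cylindrical coordinates $(r,\theta,t)$ on $Y$; we count that image as part of $r>\frac12$. Let $P_\theta$ be the image of $P\times\{\theta\}$. The set $X=\{r\ge\frac12\}$ is the exterior of the trefoil. So $H_1(X)\cong\mathbb Z$ is generated by a meridian, such as $\{r=1,\ t=\frac12\}$.

Identify $\partial Y$ with $\partial Q$ by requiring that $a_2=t$ and that the vector $(2a_1-1,2a_3-1)$ have polar angle $\theta$ and sup-norm $r$. Extend this to a homeomorphism of the two balls, and identify $Y$ with $Q$. On $X$ we keep the smooth structure of $Y$.

Let $\nu$ be a thin open strip around $\alpha$ in $P$, whose closure misses $\beta$. Let $L_1$ be the union of $\{r<\frac13\}$ with the images of $\nu\times(-\frac1{10},\frac1{10})$ and $\nu\times(\pi-\frac1{10},\pi+\frac1{10})$. Let $L_2=\{r<\frac14\}$. For $i=1,2$, the set $L_i$ is open, connected, and meets both $i$-facets.

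\begin{proposition}\label{p:knot}
No self-referential profile satisfies both $Z_1\subset L_1$ and $Z_2\subset L_2$.
\end{proposition}

\begin{proof}
Suppose that one does, and put $F_k=a_k-x_k(a)$. The two inclusions survive uniformly small changes of $F$. So we may assume that (A1) holds and that $F$ is smooth on $X$.

The complex function $\Phi=F_1+\mathrm iF_3$ has no zero on $X$, because $Z_2\subset L_2$. By (A1), the function $\Phi e^{-\mathrm i\theta}$ takes no negative real value on the side $r=1$. So it has a continuous argument $\varphi$ there, with $|\varphi|<\pi$. Since this side carries the generator of $H_1(X)$, the argument $\varphi$ extends to all of $X$. On the covering space $\tilde X=(P\cap\{r\ge\frac12\})\times\R$, the function $\Theta=\theta+\varphi$ is proper and is an argument of $\Phi$.

Rotate $\Phi$ by a small angle and add a small constant to $F_2$. By Sard's theorem, we may then assume that zero is a regular value of $\Theta$ and of $(\Theta,F_2)$, on $\tilde X$ and on its boundary strata. So $\{\Theta=0,\ F_2\ge0\}$ is a compact oriented surface. Its boundary consists of the curve $\zeta=\{\Theta=F_2=0\}$ and a part of $\partial\tilde X$.

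Let $\omega$ be a closed $1$-form on $P$, supported in the handle, with $\int_\alpha\omega=1$; on the handle, it is the differential of a function that rises from $0$ to $1$ along it. Pull $\omega$ back to $\tilde X$. It vanishes near $\partial\tilde X$, so Stokes' theorem gives
\[
\int_\zeta\omega=0 .
\]

On the other hand, $\zeta$ projects into $Z_1\cap X\subset L_1$. Thus it lies in the lifts $B_m$, $m\in\mathbb Z$, of the two tubes that form $L_1\cap X$, where $|\theta-m\pi|<\frac1{10}$ on $B_m$. Each $B_m$ is simply connected and meets $\partial\tilde X$ in an inner disc at $r=\frac12$ and an outer disc at $r=1$. On $B_m$, the form $\omega$ has a primitive that vanishes on the inner disc. For $m=0$ this primitive equals $1$ on the outer disc.

At an end of $\zeta$ on $r=1$ we have $|\theta|=|\varphi|<\pi$ and $F_1>0$. The outer discs of $B_{\pm1}$ lie over the facet $a_1=0$, where $F_1<0$. So all these ends lie in $B_0$, and $\int_\zeta\omega$ is their algebraic number. Up to sign, this is the degree of $(\Theta,F_2)$ on the strip $r=1$ of $\tilde X$. That degree is $\pm1$, because $\Theta\to\pm\infty$ as $\theta\to\pm\infty$, while $F_2<0$ at $t=0$ and $F_2>0$ at $t=1$. This is a contradiction.
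\end{proof}

\subsection{Utilities that force the corridors}

We take utilities of the form
\[
u_i=\lambda_i-\dist(\cdot,D_i)\qquad(i=1,2,3),
\]
where $D_i$ is closed and $\lambda_i\ge0$ is continuous and locally constant off $D_i$.

Let $\tau:Q\to[0,1]$ be continuous and equal to $t$ on $P_0\cup P_\pi$ and outside the image of $P'\times\R$. Put
\[
A_1=P_{\pi/2}\cup P_{3\pi/2},\qquad A_2=\{\tau=\tfrac12\},\qquad A_3=P_0\cup P_\pi .
\]
Every connected set that meets both $i$-facets meets $A_i$. Let $z$ be the point $r=0$, $t=\frac12$.

Put $\lambda^0_3=0$ and $D_3^0=A_3$. Let $\lambda_2^0$ rise linearly in $r$ from $0$ on $r\le\frac18$ to $2$ on $r\ge\frac14$, and put $D^0_2=A_2\cup\{\frac18\le r\le\frac14\}$. Then $D_2^0\cap D_3^0$ consists of a compact set $\Gamma\subset L_1$, which contains $z$, and of two copies of $\beta$, which miss $\overline{L_1}$. Take a continuous $\lambda^0_1:Q\to[0,2]$, equal to $0$ near $\Gamma$ and to $2$ off $L_1$. Let $D_1^0$ be the union of $A_1$ and the closure of $\{0<\lambda_1^0<2\}$. This closure misses $D_2^0\cap D_3^0$, so $D_1^0\cap D_2^0\cap D_3^0=\{z\}$.

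To secure (s2), we add a bonus on the sets
\[
T_k=\{a\in Q\mid a_k\in\{0,1\},\text{ and }a_m=k/100\text{ for some }m\neq k\}.
\]
They are pairwise disjoint. They miss $\overline{L_1}$, which meets $\partial Q$ only in the central parts of facets. Hence a point of $T_k$ lies in $D^0_j$ only if $a_j=\frac12$, and this holds for at most one $j$. Choose pairwise disjoint closed neighbourhoods $N_k$ of $T_k$ that miss $\overline{L_1}$ and whose points also lie in at most one $D^0_j$. Put $D_k=D_k^0\cup N_k$ and $\lambda_k=\lambda_k^0+\rho_k$, where $\rho_k\ge0$ is continuous, is supported in $N_k$, and equals $3$ on $T_k$. Then:
\begin{itemize}
\item[(p1)] $D_1\cap D_2\cap D_3=\{z\}$, and $\lambda_1=\lambda_2=0$ near $z$;
\item[(p2)] each point of $D_2\cap D_3$ has a neighbourhood on which $\lambda_1=0$, or one on which $\lambda_2\ge2$;
\item[(p3)] $\lambda_3=0$ off $D_3$, and $\lambda_2\le2$ off $D_2$;
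\item[(p4)] $u_i\ge1$ off $L_i$ for $i=1,2$;
\item[(p5)] $u_k\ge3$ on $T_k$, and $u_k\le2$ off $N_k$.
\end{itemize}

\begin{proposition}\label{p:unstable}
For all sufficiently small $\eps>0$, every self-referential profile has an $\eps$-unstable deal.
\end{proposition}

\begin{proof}
Suppose that all deals of some profile are $\eps$-stable. The set $Z_i^*$ of Proposition \ref{p:browder} meets $A_i\subset D_i$, so $m_i\ge0$. We claim that for a deal $a$,
\begin{equation}\label{e:near}
\dist(a,D_i)\le\eps\qquad\text{if }\lambda_i(a)=0\text{ or }a\in Z_i^* .
\end{equation}
In the first case, $-\dist(a,D_i)=u_i(a)\ge m_i-\eps\ge-\eps$. In the second, we may assume $a\notin D_i$. The connected set $Z_i^*$ meets the boundary of the component of $a$ in $Q\setminus D_i$ at some point $b$. Then $b\in D_i$ and $\lambda_i(b)=\lambda_i(a)$, so $\dist(a,D_i)=u_i(b)-u_i(a)\le\eps$.

By (p3) and \eqref{e:near}, every deal is within $\eps$ of $D_3$. Take a deal $p\in Z_2^*$. It is also within $\eps$ of $D_2$. For small $\eps$, compactness and (p2) give $\lambda_1(p)=0$ or $\lambda_2(p)\ge2$. In the first case, $p$ is within $\eps$ of all three sets $D_i$. In the second case $m_2\ge2-\eps$. So every deal has $u_2\ge2-2\eps$ and, by (p3), is within $2\eps$ of $D_2$. Then a deal in $Z_1^*$ is within $2\eps$ of all three sets.

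In both cases, for small $\eps$, property (p1) gives a deal at which $u_1,u_2\le0$. Hence $m_1,m_2\le\eps<1$. By (p4), $Z_1\subset L_1$ and $Z_2\subset L_2$, contrary to Proposition \ref{p:knot}. The restrictions on $\eps$ did not depend on the profile.
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a) in Theorem \ref{t:main}]
The case $n=2$ was settled above. Let $n=3$, with ordinary or with self-referential strategies, and take $\eps<1$ as in Proposition \ref{p:unstable}. This gives (s1). To check (s2), fix $i$, $x_{-i}$, and $b\in Z_i$. Choose $k\neq i$ with $b\notin N_k$, and let $m$ be the third player. Choose $e\in\{0,1\}$ with $e\neq b_k$. The segment $\{a_k=e,\ a_i=k/100\}$ lies in $T_k$ and joins the $m$-facets, so it contains a point $c$ that satisfies the equation of player $m$. Since $c_k\neq b_k$, the graphs of continuum many strategies $x_i$ pass through both $b$ and $c$. For each of them, $b$ is a deal and $c\in Z_k$. By (p5), $b$ is $\eps$-unstable. Lemma \ref{l:select} applies.

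For $n=4$, let $u_1,u_2,u_3$ be the same functions of $(a_1,a_2,a_3)$, and let $u_4=0$. All deals and the menus $Z_1,Z_2,Z_3$ lie on the graph $a_4=x_4(a_1,a_2,a_3)$. Substituting this expression into $x_1,x_2,x_3$ gives a self-referential three-person profile whose deals and menus are the projections of the original ones. So (s1) holds. For $i\le 3$, the argument for (s2) is unchanged, with $c$ lifted to the graph of $x_4$. Lemma \ref{l:select} applies again.
\end{proof}

\section{More bargaining schemes}\label{s:more}

\subsection{Self-referential strategies and Jordan games}

A self-referential strategy of player $i$ determines a wall $\{a_i=x_i(a)\}$ between the $i$-facets, which need not be a graph. The deals are the common points of the $n$ walls. This is an $n$-person version of the Jordan game of \cite[Section 4.4]{GK}.

\begin{theorem}\label{t:jordan}
Let $n\ge2$. With self-referential strategies, $G_O$ is NS for every map $O$ if and only if $n\neq3$.
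\end{theorem}

\begin{proof}
If a continuous $F_k$ satisfies (A1), then its zero set is the wall of the strategy obtained by truncating $a_k-F_k(a)$ to $[0,1]$. So for $n\ge4$ we can use Lemma \ref{l:start} in place of Theorem \ref{t:menus} in the argument of Section \ref{s:prop}. For $n=3$, statement (c) fails by Section \ref{s:neg}, and the proof of (b)$\Rightarrow$(c) is unchanged.

For $n=2$, the $1$-bridges and the $2$-bridges form dual hypergraphs \cite[Section 4.4]{GK}. For dual hypergraphs and any two utilities there are two edges, one from each hypergraph, with a single common element, which maximizes the first utility on the first edge and the second utility on the second \cite[Theorem 1 and Section 3]{GN}. Take such bridges and define $R_1,R_2$ as in the proof of Theorem \ref{t:char}. Choose in $R_i$ a simple polygonal arc through $\inter Q$ that joins the relative interiors of the $i$-facets, and let $F_{3-i}$ be the signed distance to it. Then $Z_i\subset R_i$, and the common area of the bridges is the only area that contains a deal. So the profile is a NE for every selection.
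\end{proof}

\subsection{Monotone bargaining is not NS for three or more players}

In the three-person counterexample of \cite[Section 5]{GK}, each player reacts to only one of the others. Letting everyone react to everyone, as we did above, does not save monotone bargaining, and neither does a careful selection of deals.

\begin{proposition}\label{p:monotone}
Let $n\ge3$. Let each player choose offers from a finite chain with at least two elements, by an arbitrary non-decreasing function of all other offers. Deals exist by Tarski's theorem, but there are utilities for which no selection of deals gives a game with a NE.
\end{proposition}

\begin{proof}
Call an offer \emph{wrong} if it is neither lowest nor highest, or if it is made by a player $k>3$ and is not lowest. If an outcome contains wrong offers, their authors get $-1$ and everybody else gets $3$. Identify each remaining outcome with the set $S\subset N=\{1,2,3\}$ of players whose offers are highest. At these outcomes, players $k>3$ get $0$. With indices modulo $3$, put
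\[
u_i(\{i,i+1\})=u_i(\{i-1\})=0,\qquad
u_1(N)=u_2(\emptyset)=u_3(\emptyset)=1,\qquad
u_1(\emptyset)=u_2(N)=u_3(N)=2,
\]
and $u_i(S)=3$ otherwise. A NE outcome has no wrong offers, since their authors could switch to the constant lowest offer. So it is a set $S$. All deviations below are to constant strategies.

If $S=\{i,i+1\}$, let $i$ switch to the lowest offer. This is profitable unless the result is $\{i-1\}$, which would violate the monotonicity of $x_{i-1}$. If $S=\{i-1\}$, let $i$ switch to the highest offer and argue in the same way.

If $S=\emptyset$, then a switch of player 2 to the highest offer must lead to $\{2,3\}$, and such a switch of player 3 must lead to $\{1,3\}$ or $N$. Together these violate the monotonicity of $x_1$. If $S=N$, then a switch of player 1 to the lowest offer must lead to $\{3\}$, and such a switch of player 2 must lead to $\{1\}$ or $\emptyset$. Together these violate the monotonicity of $x_3$.
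\end{proof}

\end{document}
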